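# Exponentially stabilizing output-feedback MPC under integral quadratic constraints for problems that are solvable with a margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study constrained output-feedback control of a linear system whose dynamic uncertainty obeys exponentially weighted integral quadratic constraints (IQCs). Suppose that some causal controller keeps the constraints, keeps all signals bounded, and makes them small whenever the disturbance stays small, all with an arbitrarily small robustness margin. Under two regularity conditions, we then construct a model predictive control (MPC) scheme that is recursively feasible, satisfies the constraints, and is exponentially input-to-state stable. The hypothesis is also necessary for the scheme. It replaces the linear controller, the matrix inequalities and the estimator required by Schwenkel, Köhler, Müller and Allgöwer, and the tolerated disturbance can be larger by an arbitrary factor. The general design is finite but combinatorial. For state measurement and one norm-bounded uncertainty, with compact constraints, no feedthrough and a strictly safe linear terminal controller, we give a convex design that attains any fraction below one of the largest safe set.

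## I. Introduction

Robust MPC enforces constraints by planning with a tube around all possible trajectories. For dynamic uncertainties described by IQCs [2], Schwenkel et al. [1, Theorem 3] obtain recursive feasibility, constraint satisfaction and input-to-state stability (ISS) by output feedback. Their theorem needs a linear controller that satisfies three matrix inequalities, an estimator, and matching terminal conditions. When this design fails, it is unknown whether another controller would succeed.

We close this gap up to an arbitrarily small margin. Call a problem *solvable* if some causal controller, possibly nonlinear and with infinite memory, is safe and attractive for a slightly perturbed version of the IQC model (Definition 2). For a well-posed loop without feedthrough from input to measurement, and IQCs that bound the output of the uncertainty, we prove the following.

- One finite MPC design is recursively feasible, safe and *exponentially* ISS on any given compact set of initial estimates with solvable problems. It is feasible only for solvable problems (Theorems 1 and 3).
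- For a positive disturbance bound, every problem covered by [1, Theorem 3] is solvable (Proposition 1).
- The gain in tolerated disturbance over all affine controllers can be arbitrarily large. Some solvable problems have no robustly stabilizing linear time-invariant (LTI) controller (Examples 1 and 2).

The general design is far more expensive than that of [1], and no polynomial-time design comes within a constant factor of it unless P = NP (Remark 3). For the state-measurement class of Assumption 4, we give a convex design whose guarantee needs neither a margin nor attractivity of the competing controller (Theorem 4).

*Related work.* The closest result is [1], which extends the state-feedback scheme [3]. Like [4], [5], both use linear feedback inside the tube. Feedback gains are optimized online in [6], [7], and [8] proves local exponential ISS for nonlinear plants without dynamic uncertainty. To our knowledge, none of these schemes is shown to match all causal controllers. That nonlinear feedback can improve peak gains is known from [9].

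For constraint satisfaction we adapt known tools: set-valued observers [10], the subset construction for partial observation [11], [12], and the absorption of grid errors in a margin [13]. The running value of an IQC is used as a state in [14]. A finite abstraction, however, cannot resolve signals below its grid size, so it does not give ISS. Our main step is to show that a local controller can take over without any loss of feasible initial conditions. The switching logic is related to dual-mode MPC [15] and to uniting controllers [16]. Our local controller combines zooming [17] with a norm estimator [18]. The convex design applies set iterations as in [19] after a change of variables.

*Outline.* Section II defines solvability. Sections III and IV present the tube and the MPC scheme, and Section V constructs the terminal ingredients. Section VI treats the convex case. Section VII discusses computation and examples. Longer proofs are in the Appendix.

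*Notation.* We write $|\cdot|$ for the Euclidean and spectral norms and $[x;y]$ for stacked vectors. Vector inequalities hold componentwise. Balls are closed and centered at zero. In proofs, $C$ denotes a constant that may change from line to line.

## II. Problem setup

The plant is

$$\begin{bmatrix}x_{t+1}\\q_t\\z_t\\y_t\end{bmatrix}=\begin{bmatrix}A&B_p&B_d&B_u\\C_q&D_{qp}&D_{qd}&D_{qu}\\C_z&D_{zp}&D_{zd}&D_{zu}\\C_y&D_{yp}&D_{yd}&0\end{bmatrix}\begin{bmatrix}x_t\\p_t\\d_t\\u_t\end{bmatrix},\qquad p=\Delta(q).\tag{1}$$

Only $y$ is measured, the disturbance satisfies $|d_t|\le\gamma_d$, and the constraint is $z_t\le1$. We know that $x_0\in\hat x_0+\mathcal E$ for an estimate $\hat x_0$ and a nonempty compact set $\mathcal E$.

**Assumption 1.** There are $\rho\in(0,1)$, a convex cone $\mathbb M$ of pairs of symmetric matrices, and a filter

$$\psi_{t+1}=\rho\,(A_\Psi\psi_t+B_\Psi[q_t;p_t]),\qquad s_t=C_\Psi\psi_t+D_\Psi[q_t;p_t],\qquad\psi_0=0,$$

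such that, for all $q$, $p=\Delta(q)$, $t\in\mathbb N$ and $(M,X)\in\mathbb M$,

$$\sum_{k<t}\rho^{2(t-k)}s_k^\top Ms_k+\psi_t^\top X\psi_t\ge0.\tag{2}$$

This is [1, Assumption 1] with the filter signals multiplied by $\rho^t$. Passing to the conic hull of the multipliers is no restriction. By the *norm bound* we mean the case without filter state in which $s=[q;p]$ and $M$ is a nonnegative multiple of $\operatorname{diag}(I,-I)$.

**Assumption 2.**

(a) For all $x_0,d,u$, system (1) has a unique solution. It is causal in $(d,u)$, and $y_t$ does not depend on $u_t$.

(b) For some $(M,X)\in\mathbb M$ and some matrix $D_0$, the form $\rho^2s_t^\top Ms_t+\psi_{t+1}^\top X\psi_{t+1}$ is negative definite in $p_t$ when $x_t,\psi_t,d_t$ vanish and $u_t=D_0D_{yp}p_t$.

Part (a) is well-posedness together with the no-feedthrough requirement of [1, Section V]. Part (b) follows from the hypotheses of [1], as Proposition 1 shows.

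All IQCs can be tracked by one matrix. Let $W_0=0$, $W_{t+1}=\rho^2(W_t+s_ts_t^\top)$ and $\xi=(x,\psi,W)$. Then $\xi_{t+1}=f(\xi_t,u_t,p_t,d_t)$ for a polynomial map $f$, and (2) says that $\xi_t$ lies in

$$\mathcal C=\{\xi:\operatorname{tr}(MW)+\psi^\top X\psi\ge0\ \text{ for all }(M,X)\in\mathbb M\}.$$

We use the size $\|\xi\|=\max\{|[x;\psi]|,|W|^{1/2}\}$, which obeys the triangle inequality.

**Definition 1.** A vector $p$ is *possible* for $(\xi,u,d)$ if $f(\xi,u,p,d)\in\mathcal C$ and, for every $u'$, some $p'$ with $D_{yp}p'=D_{yp}p$ satisfies $f(\xi,u',p',d)\in\mathcal C$. A *step* with disturbance $w=(d,e^u,e^y,e^\xi)$ is a transition

$$\xi^+=f(\xi,u+e^u,p,d)+e^\xi,\qquad y=C_yx+D_{yp}p+D_{yd}d+e^y,$$

where $p$ is possible for $(\xi,u+e^u,d)$ and $z$ is evaluated at the input $u+e^u$. A *trajectory* is a sequence of consecutive steps. An *$\varepsilon$-step* has $|d|\le\gamma_d+\varepsilon$ and $|e^u|,|e^y|,\|e^\xi\|\le\varepsilon$.

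Let $\|w\|$ be the largest size of the four components of $w$. By Assumptions 1 and 2(a), solutions of (1) are trajectories with zero perturbations $e$. Three operations turn steps into steps.

- *Dilation* by $b>0$ multiplies all vectors by $b$, and $W$ and its perturbation by $b^2$. All sizes scale by $b$.
- *Relabeling* shifts $u$, $y$ or $\xi^+$ and compensates in $e^u$, $e^y$ or $e^\xi$. It leaves $p$ and $z$ unchanged.
- *Input exchange* replaces $u$ by any other input and keeps $\xi$, $w$ and $y$.

**Lemma 1.** Under Assumption 2(b), there is $G\ge1$ such that every step satisfies

$$|y|\le G\max\{\|\xi\|,\|w\|\},\qquad |p|,\ \|\xi^+\|\le G\max\{\|\xi\|,|u|,\|w\|\}.\tag{3}$$

*Proof.* Let $f(\xi,u,p,d)\in\mathcal C$ and $m=\max\{\|\xi\|,|d|,|u-D_0D_{yp}p|\}$. Assumption 2(b) gives $|p|^2\le Cm|p|+Cm^2$, so $|p|\le Cm$. Apply this first to the vector $p'$ that belongs to $u'=D_0D_{yp}p$. This bounds $D_{yp}p$, and hence $y$. Applying it to $p$ itself gives the rest. ∎

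A *controller* is any sequence of maps $(y_0,\dots,y_t)\mapsto u_t$. It is *quiet* if it maps zero measurements to zero inputs.

**Definition 2.** A controller *solves* a compact set $\mathcal X_0$ with margin $\varepsilon>0$ if the following holds uniformly over all closed-loop trajectories of $\varepsilon$-steps that start within $\varepsilon$ of $\mathcal X_0\times\{0\}\times\{0\}$.

- **(S)** We have $z_t\le1$, and $\|\xi_t\|,|u_t|,|y_t|\le R$ for some $R$.
- **(A)** For each $\eta>0$ there are $\delta>0$ and $T\ge1$ such that $\|\xi_{t+1}\|,|u_t|,|y_t|\le\eta$ whenever $\|w\|\le\delta$ in the $T$ steps ending with step $t$.

The set $\mathcal X_0$ is *solvable* if some controller solves it with some margin.

We may assume that a solution is bounded by $R$ on all arguments. Indeed, by input exchange, replacing larger outputs by zero changes none of these trajectories.

Solvability refers to the IQC description. Knowledge about $\Delta$ beyond Definition 1 is available neither to the competing controller nor to ours.

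**Definition 3.** A *terminal controller* is a controller $K$ with constants $C_0\ge1$ and $\lambda\in(0,1)$ such that all its closed-loop trajectories, for arbitrary $\xi_0$ and $w$, satisfy

$$\|\xi_t\|,|u_t|,|y_t|\le C_0\max\{\lambda^t\|\xi_0\|,\bar w_t\},\qquad\bar w_t=\max_{k\le t}\lambda^{t-k}\|w_k\|.\tag{4}$$

A terminal controller need not respect the constraints. The next result places [1] in this setting.

**Proposition 1.** Let $\gamma_d>0$, let the assumptions of [1, Theorem 3] hold, and let the MPC problem of [1] be feasible at $t=0$. Let $\mathcal X_0$ be the set of plant states in its initial tube. Then Assumption 2(b) holds, $\mathcal X_0$ is solvable, and the linear controller of [1] is a terminal controller. If the planned inputs are zero, the solution is quiet.

**Remark 1 (the margin).** The margin can reduce to slack in the original data. Consider the norm bound with $D_{qp}=0$, with $D_{qu}=0$ or $D_{yp}=0$, and with $[B_d;D_{qd};D_{yd}]$ of full row rank. Suppose that $\pi$ achieves (S) and (A) for the unperturbed system (1), for all norm-bounded $\Delta$, a neighborhood of $\mathcal X_0$, and some disturbance bound above $\gamma_d$. Then $\mathcal X_0$ is solvable.

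To see this, use $b\pi(\cdot/b)$ with $b<1$ close to one, which achieves $z\le b$. In a perturbed trajectory, lengthen $q_t$ by $C\|e^\xi_{t-1}\|$ and $q_0$ by $C\varepsilon$. This restores the exact norm bound. By the rank condition, a proportional change of $d$ accounts for this modification and for the perturbations of $x$, $u$ and $y$. It moves $z$ by $O(\varepsilon)$. The result solves (1) for the *replay operator*, which outputs the given $p$ as long as its input equals the given $q$, and zero afterwards.

## III. Tube construction

Fix a terminal controller $K$, numbers $\varepsilon,h,\delta,a,R>0$ and an integer $T\ge1$. Set $\eta=a/C_0$. Partition the spaces of $\xi$, $u$ and $y$ into grid cells of diameter at most $h$.

A *cross-section* $S$ is a set of pairs $(Z,c)$, where $Z$ is a state cell that meets the $R$-ball and $c\in\{0,\dots,T\}$ is a counter. We write $(\xi,c)\in S$ if the cell of $\xi$ appears with counter $c$. The counter records for how long the disturbance has been small. We call $S$ *ripe* if it contains a counter equal to $T$. We say that $S$ *covers* $\mathcal X_0$ if all its counters are zero and it contains every state within $\varepsilon$ of $\mathcal X_0\times\{0\}\times\{0\}$.

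A *move* is a pair $m=(Y,U)$ of one of two kinds.

- In a *regular* move, $U$ is an input cell that meets the $R$-ball. The set $Y$ is a measurement cell that meets the ball of radius $G\max\{R+h,\gamma_d+\varepsilon\}$.
- In the *idle* move $o$, both $Y$ and $U$ are balls of radius $a$.

A *step of $(S,m)$* is an $\varepsilon$-step from some $(\xi,c)\in S$ with $y\in Y$ and $u\in U$. Its new counter is

$$c^+=\begin{cases}\min\{c+1,T\}&\text{if }m\text{ is regular and }\|w\|\le\delta,\\0&\text{otherwise.}\end{cases}$$

The tube dynamics is

$$F(S,m)=\{(\text{cell of }\xi^+,\,c^+):\text{ steps of }(S,m)\}.\tag{5}$$

Thus $F$ is both predictor and estimator. If $S_t$ contains the true state and counter, and $m_t$ contains the true $(y_t,u_t)$, then $F(S_t,m_t)$ contains their successors. There are only finitely many cross-sections and moves.

## IV. Predictive control scheme

Let $\mathcal T\subseteq\mathcal W$ be families of cross-sections. The family $\mathcal W$ is the terminal constraint, and $\mathcal T$ is where $K$ may be tried. A move $m$ is *admissible* at $S$ if both of the following hold.

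- Every step of $(S,m)$ has $z\le1$ and $\|\xi^+\|\le R$, and also $\|\xi^+\|\le\eta$ if $c^+=T$.
- If $F(S,m)$ is ripe, then it belongs to $\mathcal T$.

**Assumption 3.**

(a) For all $S\in\mathcal W$ and all measurement cells $Y$, some regular move $m=(Y,U)$ is admissible and has $F(S,m)\in\mathcal W$.

(b) For all $S\in\mathcal T$, the idle move is admissible and $F(S,o)\in\mathcal T$.

Choose any horizon $N\ge1$ and any stage cost $\ell$. Given $S_t$ and the cell $Y_t$ of $y_t$, we optimize over input cells $U_{k|t}$ that depend on $Y_t,\dots,Y_k$:

$$\begin{aligned}\min_{U_{\cdot|t}}\ &\max_{Y_{t+1},\dots,Y_{t+N-1}}\ \sum_{k=t}^{t+N-1}\ell(S_{k|t},U_{k|t})\\
\text{s.t. }\ &S_{t|t}=S_t,\qquad S_{k+1|t}=F(S_{k|t},(Y_k,U_{k|t})),\\
&(Y_k,U_{k|t})\text{ admissible at }S_{k|t},\qquad S_{t+N|t}\in\mathcal W.\end{aligned}\tag{6}$$

The constraints apply to all sequences of measurement cells. Let $\mathcal W_N$ be the family of $S_t$ for which (6) is feasible for every $Y_t$. At each time, the scheme does the following.

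1. If $K$ is not running, start it afresh if $S_t$ is ripe, or if $t=0$ and $S_0\in\mathcal T$.
2. If $K$ is running, feed it $y_t$. If $y_t$ and the output of $K$ both have norm at most $a$, apply that output and set $m_t=o$. Otherwise stop $K$.
3. If $K$ is not running now, solve (6), apply any $u_t\in U_{t|t}$, and set $m_t=(Y_t,U_{t|t})$.
4. Set $S_{t+1}=F(S_t,m_t)$.

**Theorem 1.** Let Assumptions 1–3 hold, and let $S_0\in\mathcal W_N$ cover $\mathcal X_0$. Consider any closed-loop trajectory of $\varepsilon$-steps that starts within $\varepsilon$ of $\mathcal X_0\times\{0\}\times\{0\}$. Then (6) is feasible at all times, $z_t\le1$, and

$$\|\xi_t\|,|u_t|,|y_t|\le C_1\max\{\lambda^t\iota,\bar w_t\}.\tag{7}$$

Here $\iota=\|\xi_0\|$ if $S_0\in\mathcal T$, and $\iota=1$ otherwise. The constant $C_1$ does not depend on $S_0$, $N$ or $\ell$.

The decay rate in (7) is that of $K$. The proof, given in the Appendix, uses feasible points of (6) only.

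## V. Existence of terminal ingredients

We now show that solvability supplies everything that Theorem 1 needs.

**Lemma 2.** Let Assumptions 1 and 2 hold. If some nonempty set is solvable, then $\{0\}$ has a quiet solution $\pi^0$.

*Proof.* Let $\pi$ be a solution with margin $\varepsilon$. Let $(\xi^*,u^*,y^*)$ be one of its closed-loop trajectories for the true $\Delta$ and $w=0$. By (A), these signals tend to zero. Choose $t_0\ge1$ from which on they have size at most $\varepsilon/2$.

The controller $\pi^0$ first feeds $y^*_0,\dots,y^*_{t_0-1}$ to $\pi$. As long as all its measurements are zero, it outputs zero and feeds $y^*_{t_0+t}$ to $\pi$. From the first nonzero measurement on, it feeds the measurements to $\pi$ and applies the outputs of $\pi$.

Take a closed-loop trajectory of $\pi^0$ with margin $\varepsilon/2$. Prepend the first $t_0$ starred steps and relabel their endpoint to $\xi_0$. In the zero phase, relabel $(u,y)$ to the starred values. The result is a closed-loop trajectory of $\pi$ with margin $\varepsilon$, so (S) holds. The added perturbations are bounded by a fixed null sequence, so (A) holds after halving $\delta$ and increasing $T$. ∎

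**Theorem 2.** Let Assumptions 1 and 2 hold. If some nonempty set is solvable, then there is a terminal controller. It can be built from a finite table, a clock and a scalar norm estimator.

Let $\mathcal R=\{\hat x_0:\hat x_0+\mathcal E\text{ is solvable}\}$. Our main result identifies $\mathcal R$ as the region that the MPC scheme can attain.

**Theorem 3.** Let Assumptions 1 and 2 hold.

(i) Let $\mathcal X\subseteq\mathcal R$ be nonempty and compact, and let $K$ be any terminal controller. There is a design satisfying Assumption 3 such that, for each $\hat x_0\in\mathcal X$, some $S_0\in\mathcal W$ covers $\hat x_0+\mathcal E$. Hence, for every $N\ge1$, the scheme is recursively feasible, satisfies the constraints, and obeys (7).

(ii) If in addition $\mathcal E$ has a quiet solution, or $0\notin\mathcal X$, then the design can be chosen such that system (1) satisfies

$$|x_t|\le C_2\max\Big\{\lambda^t(|x_0|+|\hat x_0|),\ \max_{k\le t}\lambda^{t-k}|d_k|\Big\}\tag{8}$$

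with one constant $C_2$ for all $\hat x_0\in\mathcal X$ and $x_0\in\hat x_0+\mathcal E$.

(iii) Conversely, if a design satisfies Assumption 3 and some $S_0\in\mathcal W_N$ covers $\hat x_0+\mathcal E$, then $\hat x_0\in\mathcal R$.

Both theorems are proved in the Appendix. Since $K$ is arbitrary in (i), it can be tuned for small-signal performance without shrinking the attainable region.

The difficulty in (i) is that small measurements do not imply a small state, because a large disturbance may be hidden. We use that the IQC model is invariant under dilation. A hidden trajectory can therefore be faded in slowly from the origin, and $\pi^0$ must already be able to handle it.

## VI. A convex design for state measurement

The following class has the plant structure of the numerical example in [1].

**Assumption 4.** We have $y=x$, the IQC is the norm bound, and $D_{qp},D_{qd},D_{zp},D_{zd}$ vanish. The set of $(x,u)$ with $z\le1$ is bounded. A linear controller $K$ satisfies [1, Assumption 2] for this IQC with $\gamma\gamma_d<1$. These inequalities are restated in (11) and (12).

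Let $\mathcal X^*$ be the set of initial states from which some causal controller keeps $z\le1$ in (1), for all norm-bounded $\Delta$ and all $|d_t|\le\gamma_d$. No margin or convergence is required of that controller.

We use the *square root* $r$ of the left side of (2) as a state. The successors of $(x,r)$ under $u$ lie in

$$\Phi(x,r,u)=\big\{(Ax+B_uu+B_pp+B_dd,\ r^+):\ |p|^2+(r^+/\rho)^2\le|[r;q]|^2,\ |d|\le\gamma_d\big\}.$$

This set lies in the half-space $\{v^\top x+gr\le1\}$ if and only if

$$v^\top(Ax+B_uu)+|[B_p^\top v;\rho g]|\,|[r;q]|+\gamma_d|B_d^\top v|\le1.\tag{9}$$

Condition (9) is a second-order cone constraint in $(x,r,u)$.

The scheme uses an ellipsoid $\mathcal O$ and polytopes $\Omega_0\subseteq\mathcal O,\ \Omega_1,\dots,\Omega_J$. It starts with $r_0=0$. While $(x_t,r_t)\notin\mathcal O$, it minimizes a convex quadratic nominal cost subject to $z_t\le1$ and to (9) for all facets of $\Omega_{J-t-1}$. It then sets

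$$r_{t+1}=\rho\sqrt{r_t^2+|q_t|^2-|\tilde p_t|^2},\tag{10}$$

where $\tilde p_t$ is the shortest $p$ that explains $x_{t+1}$ with some $|d|\le\gamma_d$. Once $(x_t,r_t)\in\mathcal O$, the scheme hands over to $K$, initialized as in the proof.

**Theorem 4.** Let Assumption 4 hold and let $\zeta\in(0,1/2]$. There are such sets, with $J=O(\log(1/\zeta))$ and $O(\zeta^{-n_x/2})$ facets per polytope, for which the scheme is recursively feasible and safe for all $x_0\in(1-\zeta)\mathcal X^*$. It satisfies (8) with $\hat x_0=x_0$ for every $\lambda\in(\rho,1)$. Here $n_x$ is the state dimension, and the constants in $O(\cdot)$ depend on the problem data and on $K$.

## VII. Implementation

Offline, one chooses $K$ and the parameters, tabulates $F$, and computes the largest pair $(\mathcal W,\mathcal T)$ that satisfies Assumption 3. The conditions are monotone in both families, so this pair is found by repeatedly deleting violating cross-sections. Online, one executes the four steps of Section IV. If one feasible cell is stored for each $(S,Y)$, step 3 is a table lookup.

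**Remark 2 (termination).** Let the data be algebraic and let $\mathbb M,\mathcal E,\mathcal X$ be semialgebraic. For rational parameters, quantifier elimination computes $F$ and decides admissibility and covering. It also verifies the controller of Theorem 2, whose proof needs only (3), (15) and the finite-horizon bounds (17) for a finite table. An enumeration of tables and parameters therefore finds a design for a nonempty compact $\mathcal X$ exactly when $\mathcal X\subseteq\mathcal R$.

**Remark 3 (complexity).** The number of cross-sections is exponential in the number of cells. Some superpolynomial cost is unavoidable unless P = NP.

Given integers $c_1,\dots,c_n$, let $q=d$ be scalar, $p=[p_0;\dots;p_n]$ and $z=p_0$, with all other system matrices zero. Take the IQCs without filter state generated by

$$q^2-p_0^2,\qquad\pm(p_i^2-p_0^2),\qquad\pm\Big(\sum_{i\ge1}c_ip_i\Big)^2.$$

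If the $c_i$ split into two parts of equal sum, then $p_0=d$ can occur, and no $\gamma_d>1$ is solvable. Otherwise the equalities have only the solution $p=0$. By homogeneity, $|p_t|$ is then at most a constant times the preceding state perturbation, so every $\gamma_d$ is solvable. Approximating the largest solvable $\gamma_d$ within any factor is thus NP-hard.

**Example 1 (all affine controllers are conservative).** Let $0<\nu<1/8$, take the norm bound with $\rho^2=1-\nu^4$, and consider

$$x_{t+1}=u_t,\quad x_0=0,\quad q=[x/2;\,\nu d],\quad y=p+d,\qquad|p-u|\le1,\quad|\nu p|\le1.$$

*No controller $u_t=v_t+\sum_{k\le t}K_{tk}y_k$ is safe if $\gamma_d>4\nu$.* The operator $\Delta$ may output zero except at one time $t$, where $|p_t|$ may be as large as $g_t=(\sum_{k\le t}\rho^{2(t-k)}|q_k|^2)^{1/2}$. If $|d_k|=\gamma_d$ for all $k$, then $\liminf g_t\ge\gamma_d/\nu>4$. Comparing $p_t=4$ with $p_t=-4$ in the first constraint gives $K_{tt}\ge3/4$ for large $t$.

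With $p=0$, the signs of $d$ can then be chosen successively so that $|u_t|\ge3\gamma_d/4$ for large $t$. Hence $\liminf g_t\ge3\gamma_d/(8\nu^2)>1/\nu$, and the second constraint can be violated. The bound applies to [1], because its initial plan and its linear controller form a safe affine controller.

*Every $\gamma_d<1/2$ is solvable.* Take $\gamma'\in(\gamma_d,1/2)$ and the dead zone $u=\operatorname{sign}(y)\max\{|y|-\gamma',0\}$. If $\gamma_d+2\varepsilon\le\gamma'$, then $|u|\le|p|$ and $|p-u|\le2\gamma'<1$. Let $V=\operatorname{tr}(\operatorname{diag}(I,-1)W)+x^2/4$, and let $e$ be the size of the perturbations. Since $\rho^2\ge1/2$,

$$p^2\le V+\nu^2d^2,\qquad V^+\le\rho^2(V+\nu^2d^2)+Ce^2.$$

These inequalities give $|\nu p|\le\gamma'+O(\varepsilon)$, and they give (S) and (A) for small $\varepsilon$. Theorem 3 therefore raises the supremal tolerated disturbance by a factor of at least $1/(8\nu)$.

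**Example 2 (no LTI controller exists).** Take the norm bound with $\rho=1/4$, a gain $g>4$, and

$$x_1^+=2x_1+u+d,\qquad x_2^+=u,\qquad q=x_2,\qquad y=x_1+gp,\qquad|x_1|,|u|\le1.$$

For any nominally stabilizing LTI controller, the transfer function $H$ from $p$ to $q$ satisfies $H(2)=0$ and $H'(2)=-g/2$. The map $\omega\mapsto2\omega/(1+\omega^2)$ sends the unit disc conformally onto the complement of $\mathbb R\setminus(-1,1)$. By the Schwarz lemma, $H$ takes a value in $\mathbb R\setminus(-1,1)$ on the open unit disc around 2. Some constant $\Delta\in[-1,1]$ then destabilizes the loop. Hence [1, Assumption 2] fails for every IQC that is valid for this class.

Now apply $u_t=-2y_t$ at multiples of a period $n$, and $u_t=0$ otherwise. Let $r^2=\max\{0,\operatorname{tr}(\operatorname{diag}(1,-1)W)+x_2^2\}$. Then $|p|\le r$ and $r^+\le r/4+|u|+C\|w\|$. Over one period, up to terms of order $\|w\|$,

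$$r_{t+n}\le4^{1-n}\big((2g+1)r_t+2|x_{1,t}|\big),\qquad|x_{1,t+n}|\le2^ng\,r_t.$$

The trace and determinant of this comparison system tend to zero as $n\to\infty$, so it is stable for large $n$. Thus $\{0\}$ is solvable for small $\gamma_d>0$, and Theorem 3 applies.

## Appendix

### Proof of Proposition 1

We first restate what is used from [1]. Let $\theta=[x;\kappa]$ combine the plant and controller states. Let $\hat\theta,\hat q,\hat z$ be the nominal signals of the initial plan, extended by zero planned inputs. Put

$$\chi=[\psi;\theta-\hat\theta],\qquad\omega=[\hat q;d],\qquad n=|[\chi;p;\omega]|.$$

In our scaling, [1, Assumption 2] provides $(M_1,X_1),(M_2,X_2)\in\mathbb M$, $P\succ\operatorname{diag}(X_1+X_2,0)$, $\gamma\ge\mu\ge0$ and $\vartheta>0$ such that the unperturbed linear dynamics satisfies

$$\rho^{-2}\chi_+^\top P\chi_+-\chi^\top P\chi+s^\top(M_1+M_2)s\le\mu|\omega|^2-\vartheta n^2,\tag{11}$$

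$$\tfrac\alpha\gamma|z-\hat z|^2-\chi^\top P\chi+\psi^\top X_1\psi+\rho^{-2}\psi_+^\top X_2\psi_++s^\top M_2s\le\beta|\omega|^2-\vartheta n^2.\tag{12}$$

Here $\alpha=\rho^2/(1-\rho^2)$ and $\beta=\alpha(\gamma-\mu)$. The initial tube is $\chi_0^\top P\chi_0\le\hat c_0$ with $\psi_0=0$ and $\kappa_0=0$. By the feasibility part of [1, Theorem 3], $\hat z_t\le1-\tau_t$ for all $t$, where

$$\tau_t^2=\tfrac\gamma\alpha\big(\hat c_t+\beta(|\hat q_t|^2+\gamma_d^2)\big),\qquad\hat c_{t+1}=\rho^2\hat c_t+\mu\rho^2(|\hat q_t|^2+\gamma_d^2).$$

The nominal closed loop is stable, so the nominal signals decay exponentially.

Setting $\chi=0$ and $\omega=0$ in (11) gives Assumption 2(b), with $D_0$ the feedthrough of $K$. Moreover, $\beta>0$. To see this, take $\chi=0$, $d=0$, a value $q\ne0$, the first output $p$ of $\Delta$ for it, and the $\hat q$ that produces this $q$. Then $n>0$, and the left side of (12) is nonnegative by (2) at $t=1$.

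Now take a perturbed trajectory. Let $e_t$ be the largest size of $e^u_t,e^y_t,e^\xi_t$, and let $e_{-1}$ be the distance of $\xi_0$ from $\mathcal C$. Each quadratic term in (11) and (12) changes by at most $Ce_t(n_t+e_t)$. Since $\xi_t$ is within $e_{t-1}$ of $\mathcal C$,

$$\operatorname{tr}(M_1W_t)+\psi_t^\top X_1\psi_t\ge-Ce_{t-1}(n_t+e_{t-1}).$$

The value of $f$ in step $t$ satisfies the IQC for $(M_2,X_2)$. With $V=\chi^\top P\chi+\operatorname{tr}((M_1+M_2)W)$, Young's inequality therefore gives

$$V_{t+1}\le\rho^2V_t+\rho^2\mu|\omega_t|^2+Ce_t^2,\tag{13}$$

$$\tfrac\alpha\gamma|z_t-\hat z_t|^2+\tfrac\vartheta2n_t^2\le V_t+\beta|\omega_t|^2+C(e_t^2+e_{t-1}^2).\tag{14}$$

For a margin $\varepsilon\le1$, (13) gives $V_t\le\hat c_t+C\varepsilon$. Since $|z_t-\hat z_t|\le C(n_t+e_t)$, (14) gives

$$(1+\vartheta')|z_t-\hat z_t|^2\le\tau_t^2+C\varepsilon$$

for some $\vartheta'>0$. As $\tau_t^2\ge\gamma\beta\gamma_d^2/\alpha>0$, we obtain $z_t\le1$ for small $\varepsilon$.

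By (13) and (14), $n_t$ is uniformly bounded. It is uniformly small once $w$ and $\hat q$ have been small for long enough. The same follows for $s$, and for $W$, which forgets at rate $\rho^2$. This proves (S) and (A) for the plan combined with $K$. That controller is quiet if the plan is zero.

Finally, take zero nominal signals and arbitrary $\xi_0$ and $w$. Then $V_0\le C\|\xi_0\|^2$ and $e_{-1}\le\|\xi_0\|$. Thus (13) and (14) give (4) for every $\lambda\in(\rho,1)$. ∎

### Proof of Theorem 1

*Feasibility and constraints.* Put $\mathcal W_0=\mathcal W$. By Assumption 3(a), any feasible policy can be extended by one move, so $\mathcal W_0\subseteq\mathcal W_1\subseteq\cdots$. We show by induction that $(\xi_t,c_t)\in S_t\in\mathcal W_N$, where $c_t$ is the true counter, and that $S_t\in\mathcal T$ whenever $K$ is running.

By (3), $y_t$ lies in one of the measurement cells, so (6) is feasible. A move obtained from (6) is admissible and leads to $\mathcal W_{N-1}$. If it leads to a ripe cross-section, that cross-section lies in $\mathcal T$. An idle move is made only from $\mathcal T$, so it is admissible and leads to $\mathcal T$. This closes the induction. Admissibility gives $z_t\le1$, and $\|\xi_t\|\le\eta$ whenever $c_t=T$.

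*Stability.* All of $\|\xi_t\|,|u_t|,|y_t|$ are bounded by a constant $R'$. Choose $H\ge1$ with $\lambda^HR'\le\eta$, and let $\delta'=\min\{\delta,\eta\}$. Fix $t$. Let $t_1\in[0,t+1]$ be minimal such that $\bar w_k\le\delta'$ for all $k\in[t_1,t]$.

By input exchange, (4) bounds the measurement and the output proposed by $K$, whether or not that output is applied. Since $C_0\eta=a$, we obtain:

(∗) A run of $K$ started at $k_0$ is not stopped at $k\in[t_1,t]$ if $\lambda^{k-k_0}\|\xi_{k_0}\|\le\eta$.

Suppose that $t\ge t_1+2T+H$. We claim that $u_t$ comes from a run started no later than $t_1+2T+H$.

If the moves at times $j,\dots,j+T-1$ are regular, with $t_1\le j\le t-T$, then $c_{j+T}=T$. A run then starts at $j+T$ with $\|\xi_{j+T}\|\le\eta$, and it lasts through $t$ by (∗).

If this does not apply to $j=t_1$, an idle move occurs in $[t_1,t_1+T-1]$. It belongs to a run started at some $k_0<t_1+T$. Either this run lasts through $t$, or by (∗) it is stopped at a time $j$ with $t_1<j<k_0+H$. In the second case $m_{j-1}=o$, so all counters in $S_j$ are zero. The next $T$ moves are then regular, and the previous paragraph applies. This proves the claim.

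The claim and (4) give

$$\|\xi_t\|,|u_t|,|y_t|\le C\max\{\lambda^{t-t_1},\bar w_t\}.$$

For $t<t_1+2T+H$, the same bound follows from boundedness.

If $t_1>0$, minimality gives $\delta'\lambda^{t-t_1+1}<\bar w_t$, and (7) follows. If $t_1=0$, we have (7) with $\iota=1$. Suppose finally that $t_1=0$ and $S_0\in\mathcal T$. If $\|\xi_0\|>\eta$, then $1\le\|\xi_0\|/\eta$. Otherwise the run started at time zero lasts through $t$ by (∗), and (4) applies directly. ∎

### Proof of Theorem 2

Let $\pi^0$ be the quiet solution from Lemma 2, with margin $\varepsilon$ and bound $R\ge\varepsilon$.

*Norm estimator.* Take $\delta_1\le\varepsilon$ and $T_1$ from (A) for the level $\varepsilon/2$. Consider $T_1$ steps of any trajectory, starting at time $t$. Let $v$ be the largest of $|u|,|y|,\|w\|$ in these steps, and let $m>\max\{\|\xi_t\|/\varepsilon,\,2v/\delta_1\}$.

Dilate by $1/m$ and relabel $u$ and $y$ to zero. Since $\pi^0$ is quiet, the result is a closed-loop trajectory of $\pi^0$ with $\|w\|\le\delta_1$. Hence $\|\xi_{t+T_1}\|\le m\varepsilon/2$, and so

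$$\|\xi_{t+T_1}\|\le\max\{\|\xi_t\|/2,\ \varepsilon v/\delta_1\}.\tag{15}$$

Let $\lambda_1=2^{-1/T_1}$, $n_0=0$, $b_0=\|\xi_0\|$, and

$$n_{t+1}=\max\{\lambda_1n_t,|u_t|,|y_t|\},\qquad b_{t+1}=\max\{\lambda_1b_t,\|w_t\|\}.$$

The controller can compute $n_t$. Both sequences decrease by at most a factor of two in $T_1$ steps. Using (3) for $t<T_1$ and (15) inductively afterwards, we get

$$\|\xi_t\|\le c\max\{n_t,b_t\},\qquad c=2\max\{G^{T_1},\varepsilon/\delta_1\}.\tag{16}$$

*Controller.* Let $\eta_2=\varepsilon/(4c)$, and take $\delta_2\le\eta_2$ and $T_2$ from (A) for this level. Let $Q$ be a quantizer with finitely many values and with error at most $\delta_2/2$ on the $GR$-ball. Choose $H\ge T_2$ with $\lambda_1^{H-T_2}GRc/\varepsilon\le1/2$.

At each multiple $t$ of $H$, set $\sigma=cn_t/\varepsilon$ and apply

$$u_k=\sigma\,\pi^0\big(Q(y_t/\sigma),\dots,Q(y_k/\sigma)\big),\qquad t\le k<t+H.$$

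If $\sigma=0$, apply $u_k=0$. This uses a finite table, and $|u_k|\le R\sigma$ always holds.

*Contraction.* Suppose that $b_{t+H}<\lambda_1^H\delta_2n_t/\varepsilon$. Then $b_k<\delta_2n_t/\varepsilon\le n_t$ for $t\le k\le t+H$. Thus $\|\xi_t\|\le\varepsilon\sigma$ by (16), and $\|w_k\|\le\delta_2\sigma/2$ in the block.

Dilate the block by $1/\sigma$ and relabel each measurement to its quantized value. Inductively, (S) and (3) keep the dilated measurements in the $GR$-ball. We therefore obtain a closed-loop trajectory of $\pi^0$ with $\|w\|\le\delta_2$. Consequently,

$$|u_k|,|y_k|\le\begin{cases}GR\sigma&\text{in the whole block,}\\2\eta_2\sigma=n_t/2&\text{from its }T_2\text{-th step on.}\end{cases}\tag{17}$$

By the choice of $H$, this gives $n_{t+H}\le n_t/2$.

If the supposition fails, then $n_t\le Cb_{t+H}$. In that case (3), (16) and $|u_k|\le R\sigma$ give $n_{t+H}\le Cb_{t+H}$. In both cases,

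$$n_{t+H}\le\max\{n_t/2,\ Cb_{t+H}\}.$$

Let $\lambda=2^{-1/H}\ge\lambda_1$ and $D_t=\max\{\lambda^t\|\xi_0\|,\bar w_t\}$. Then $b_t\le D_t/\lambda$ and $D_{t+H}\ge D_t/2$. By induction, $n_t\le CD_t$ at all multiples of $H$. Using (16) at the start of each block and (3) inside it proves (4). ∎

### Proof of Theorem 3

*Parameters.* A solution of $\hat x_0+\mathcal E$ with margin $\varepsilon'$ also solves the closed $\varepsilon'/2$-neighborhood of this set with margin $\varepsilon'/2$. By compactness, there are finitely many sets $\mathcal X^i$, $i\ge1$, with solutions $\pi^i$, such that each $\hat x_0+\mathcal E$ with $\hat x_0\in\mathcal X$ lies in one of them. If $\mathcal E$ has a quiet solution, include that solution and its neighborhood of $\mathcal E$.

Add $\pi^0$ from Lemma 2. Let $\varepsilon_0$ be a common margin of these controllers. Let $R$ be a common bound that also bounds their initial neighborhoods. Set

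$$\varepsilon=\varepsilon_0/2,\qquad a=\varepsilon_0/4,\qquad\eta=a/C_0.$$

Choose an integer $L$ with $(R+\varepsilon_0)\sqrt{2/L}\le\varepsilon_0/4$. Take common $\delta_1,T_1$ from (A) for the level $\eta/2$, and set

$$\delta=\delta_1/2,\qquad h=\min\{\delta,a/2\},\qquad T=T_1+L.$$

Fix a representative point in each measurement cell. Call a move *small* if both of its sets lie in the $a$-balls.

*Plays.* A *play* starts from the smallest cross-section that covers some $\mathcal X^i$, with $\pi^i$ as its active controller. It evolves by (5) according to two rules.

- Any measurement cell $Y$ may be chosen. Its representative is fed to the active controller, and $U$ is the cell of the output.
- The idle move is permitted if the current cross-section is ripe, if the last move was idle, or if the play is empty and $\pi^i$ is quiet. If all moves so far are idle, $\pi^i$ stays active and is fed a zero. After any other idle move, the active controller becomes a fresh copy of $\pi^0$ that has been fed $L$ zeros.

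We prove two statements by induction on the length of a play.

1. Every step of the last move has $z\le1$ and $\|\xi^+\|\le R$, and also $\|\xi^+\|\le\eta$ if $c^+=T$.
2. If the last cross-section is ripe, then the last $L$ moves are small.

*Tracing back.* Take a step of the last move. Its initial pair was produced by a step of the previous move that ended in the same cell. Relabel that endpoint to match, and continue backwards.

This gives a trajectory that is compatible with all moves and starts within $\varepsilon+h$ of $\mathcal X^i\times\{0\}\times\{0\}$. Its state perturbations have size at most $\varepsilon+h$. By induction, all states before the last one have size at most $R+h$. Its last $c^+$ steps belong to regular moves and had $\|w\|\le\delta$ before relabeling.

We convert this trajectory into a closed-loop trajectory of the active controller with margin $\varepsilon_0$. There are two cases.

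*The active controller is $\pi^i$.* In the initial idle steps, relabel $u$ and $y$ to zero. In the regular steps, relabel them to the controller output and the representative. The costs are at most $a$ and $h$, respectively, and $\varepsilon+a\le\varepsilon_0$.

*The active controller is $\pi^0$.* Let $k$ be the time of the last idle move. The run of idle moves that contains it began at a ripe cross-section. By statement 2 for a shorter play, the $L$ moves ending at time $k$ are small.

Discard all steps before these, and dilate the $j$-th of them by $j/L$. The new initial state has size at most $(R+h)/L\le\varepsilon_0$. The dilations of a state $\xi$ by $j/L$ and by $(j+1)/L$ differ by at most

$$\max\{1/L,\ \sqrt{2j+1}/L\}\,\|\xi\|\le\sqrt{2/L}\,(R+h)\le\varepsilon_0/4.$$

Relabel the endpoints to close these gaps, and relabel $u$ and $y$ to zero. The state perturbations are then at most $\varepsilon+h+\varepsilon_0/4\le\varepsilon_0$. The other perturbations are at most $\varepsilon+a\le\varepsilon_0$.

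Since $\pi^0$ is quiet, this is a closed-loop trajectory of $\pi^0$ with $L$ zero measurements. Step $k$ has dilation factor one, so its $z$ and its endpoint are unchanged. Append the later regular steps, relabeled as in the first case.

*Closing the induction.* In both cases, the last step keeps its $z$ and $\xi^+$. Hence (S) gives $z\le1$ and $\|\xi^+\|\le R$.

If $c^+=T$, the last $T_1+L$ steps have $\|w\|\le\delta+h\le\delta_1$. Then (A) gives $\|\xi^+\|\le\eta/2$. It also shows that the representatives and controller outputs of the last $L$ moves have norm at most $\eta/2\le a/2$. Since $h\le a/2$, these moves are small. This proves both statements.

*Part (i).* Let $\mathcal W$ consist of the last cross-sections of all plays, including the empty plays. Let $\mathcal T$ consist of those of the plays that permit the idle move next. Every ripe member of $\mathcal W$ lies in $\mathcal T$. Together with statement 1, this shows that every move of a play is admissible.

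The two rules for extending a play now give Assumption 3(a) and (b). All initial cross-sections lie in $\mathcal W\subseteq\mathcal W_N$, so Theorem 1 applies.

*Part (ii).* For system (1), we have $\|\xi_0\|=|x_0|$ and $\|w_k\|=|d_k|$. If $\mathcal E$ has a quiet solution, its initial cross-section lies in $\mathcal T$ and covers $\hat x_0+\mathcal E$ for all $\hat x_0$ near zero. For these estimates, $\iota=|x_0|$. All remaining estimates in $\mathcal X$ are bounded away from zero, so $\iota\le C(|x_0|+|\hat x_0|)$. Thus (7) gives (8).

*Part (iii).* With any fixed selection rule, the MPC scheme is a controller. Theorem 1 gives (S) with margin $\varepsilon$. If the $T'$ steps ending at time $t$ have $\|w\|\le\delta''$, then $t\ge T'-1$ and $\bar w_t\le\max\{\delta'',\lambda^{T'}(\gamma_d+\varepsilon)\}$. Hence (7) and (3) give (A). ∎

### Proof of Theorem 4

Allow $r$ to have either sign, and define

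$$\operatorname{Pre}(\Omega)=\{(x,r):\ z\le1\text{ and }\Phi(x,r,u)\subseteq\Omega\text{ for some }u\}.$$

The set $\Phi$ is the sum of a linear term, a fixed convex set, and a fixed centered ellipsoid scaled by the convex function $|[r;q]|$. For convex $\Omega,\Omega'$ and $b\in[0,1]$, it follows that

$$(1-b)\operatorname{Pre}(\Omega)+b\operatorname{Pre}(\Omega')\subseteq\operatorname{Pre}\big((1-b)\Omega+b\Omega'\big).\tag{18}$$

In particular, $\operatorname{Pre}$ preserves convexity.

*Terminal set.* Use (11) and (12) with zero nominal signals. Here $P\succ0$ and $M_1+M_2=m\operatorname{diag}(I,-I)$, and (11) forces $m>0$. Let $V=\theta^\top P\theta+mr^2$. Under $K$, every transition in $\Phi$ satisfies

$$V^+\le\rho^2V+\rho^2\mu|d|^2,\qquad\tfrac\alpha\gamma|z|^2\le V+\beta|d|^2.\tag{19}$$

Let $c=\alpha/\gamma-\beta\gamma_d^2$. Since $\gamma\gamma_d<1$, we have $c>\alpha\mu\gamma_d^2$. Thus $V\le c$ implies $z\le1$ and $V^+\le(1-2\vartheta_1)^2c$ for some $\vartheta_1\in(0,1/2)$. The ellipsoid $\mathcal O=\{(x,r):\min_\kappa V\le c\}$ therefore satisfies

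$$\mathcal O\subseteq\operatorname{Pre}((1-2\vartheta_1)\mathcal O).$$

At the handover, $K$ is initialized with the minimizing $\kappa$.

*Safe set.* Let $\Omega^*$ be the convex hull of all pairs $(x_t,\pm r_t^*)$ that occur under some safe controller, where $(r_t^*)^2$ is the left side of (2) for $M=\operatorname{diag}(I,-I)$. This set contains $\mathcal X^*\times\{0\}$. It is bounded, so $\Omega^*\subseteq L\mathcal O$ for some $L\ge1$.

From any such pair, every $p$ with $|p|\le|[r_t^*;q_t]|$ can occur, by the replay operator of Remark 1. So can every $|d|\le\gamma_d$. Taking convex hulls gives $\Omega^*\subseteq\operatorname{Pre}(\Omega^*)$.

*Polytopes.* By [20], a convex body in the unit ball of $\mathbb R^n$ has a circumscribed polytope within Hausdorff distance $\tau$ that has $O(\tau^{-(n-1)/2})$ facets. We use this with $n=n_x+1$.

Put $\tau=\zeta\vartheta_1/L$. Choose a polytope $\Omega_0$ with $(1-\vartheta_1)\mathcal O\subseteq\Omega_0\subseteq\mathcal O$. Given $\Omega_k$, let $\Gamma_k=\operatorname{Pre}(\Omega_k)\cap L\mathcal O$, and choose a polytope with

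$$(1+\tau)^{-1}\Gamma_k\subseteq\Omega_{k+1}\subseteq\Gamma_k.$$

Inductively, $\Omega_k\supseteq(1-\vartheta_1)\mathcal O$ and $\mathcal O\subseteq\Gamma_k\subseteq L\mathcal O$. Hence $O(\zeta^{-n_x/2})$ facets suffice.

Let $Z(b)=(1-b)\Omega^*+b(1-\vartheta_1)\mathcal O$, so that $Z(1)\subseteq\Omega_0$. Suppose that $Z(b)\subseteq\Omega_k$ with $b\ge\zeta$, and put $b'=\max\{\zeta,(1-\vartheta_1/L)b\}$. Since $(b-b')\Omega^*\subseteq b\vartheta_1\mathcal O$,

$$(1-b')\Omega^*+b'(1-2\vartheta_1)\mathcal O\subseteq Z(b).$$

By (18),

$$\Gamma_k\supseteq(1-b')\Omega^*+b'\mathcal O=Z(b')+b'\vartheta_1\mathcal O\supseteq(1+\tau)Z(b').$$

Hence $Z(b')\subseteq\Omega_{k+1}$. After $J=O(\log(1/\zeta))$ steps, $\Omega_J\supseteq Z(\zeta)\supseteq(1-\zeta)\Omega^*$.

*Closed loop.* The true $p_t$ explains $x_{t+1}$, so $|\tilde p_t|\le|p_t|$. By induction, (10) is well defined and $r_t^2$ is at least the true left side of (2). Moreover, $(x_{t+1},r_{t+1})\in\Phi(x_t,r_t,u_t)$.

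Since $\Omega_{k+1}\subseteq\operatorname{Pre}(\Omega_k)$, the scheme is feasible and safe until the handover, which occurs by time $J$. From then on, the true value of $V$ is at most $c$. So (19) gives constraint satisfaction and exponential decay of $V$ up to the disturbance term.

If the handover occurs at time zero, then $V_0\le C|x_0|^2$. Otherwise $|x_0|$ is bounded away from zero and the transient is bounded. In both cases, (8) follows for every $\lambda\in(\rho,1)$. ∎
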